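# Learning value functions of elliptic diffusions: a sublinear complexity law for arbitrary function classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider model-free estimation of the value function of an elliptic diffusion from $n$ equally spaced observations of one trajectory of length $T$. The learner uses an arbitrary class $\mathcal F$ of bounded Lipschitz functions. In regression, the price of such a class is linear in $\log|\mathcal F|$. We show that a min–max temporal-difference estimator satisfies an oracle inequality in the energy norm with statistical error
$$\frac{\Psi(\log|\mathcal F|)}{T}+\frac{\log|\mathcal F|}{n},$$
where $\Psi(k)=o(k)$ is a truncated integral of the heat trace of the diffusion. On the $d$-dimensional torus, $\Psi(k)$ is bounded for $d=1$, of order $\log k$ for $d=2$, and of order $k^{1-2/d}$ for $d\ge3$.

The inequality needs no convexity, no Bellman completeness and no minimal trajectory length. We prove matching lower bounds for every diffusion in our setting whose eigenvalues grow like a power. We also obtain the same sublinear dependence for the optimal value function of a control-affine system, learned off-policy at an arbitrary discount rate.

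## 1 Introduction

Model-free reinforcement learning (RL) fits a value function from a class chosen by the user. The first statistical question is how much data a class of a given size requires. In supervised learning, choosing among $|\mathcal F|$ candidates costs $\log|\mathcal F|$ divided by the sample size. Guarantees for RL with general function approximation inherit this linear dependence, and matching regression is the usual goal. This paper shows that for elliptic diffusions the correct dependence is sublinear, whatever the class.

We work with a stationary diffusion and its discounted value function,
$$dX_t=b(X_t)\,dt+\Lambda(X_t)^{1/2}dB_t,\qquad f^\star(x):=\mathbb E_x\int_0^\infty e^{-\beta s}r(X_s)\,ds. \tag{1}$$
The functions $b$, $\Lambda$ and $r$ are unknown. States and rewards are recorded every $\eta$ units of time, up to time $T=n\eta$.

Mou [Mou25a] analyzed least-squares temporal-difference learning (LSTD) for this problem, with $m$ linear features. The main noise term there is $\mathrm{Tr}(H_1^{-1}H_0)/T$, where $H_0$ and $H_1$ are the Gram matrices of the features in $\mathbb L^2$ and $\mathbb H^1$. For Fourier features on the torus, this trace is of order
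$$g_d(m):=\begin{cases}1,&d=1,\\ \log(em),&d=2,\\ m^{1-2/d},&d\ge3.\end{cases}$$
That analysis relies on linear algebra in the feature space. It needs $T$ to be at least of order $m$, and of order $m^{1+2/d}$ in the Fourier example. Optimality and the extension to control were left open. This leads to two questions.

1. Is sublinear growth a property of linear features, or of the diffusion itself? What is the optimal price of an arbitrary class, such as a class of neural networks?
2. Does the effect persist for the optimal value function, whose Bellman equation is nonlinear?

We answer both questions.

- **An oracle inequality for every class** (Theorem 1). Let $Z(t)$ be the heat trace of the symmetric part of the generator, and put $\Psi(k)=\int_0^\infty\min\{k,Z(t)\}\,dt$. A class of log-cardinality $k$ has statistical error $\Psi(k)/T+k/n$, for all $T$. In particular, with fine sampling on the torus, one can learn classes with $\log|\mathcal F|$ of order $T^{d/(d-2)}$ when $d\ge3$, and exponential in $T$ when $d=2$.
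- **Lower bounds** (Theorem 2). The rate is optimal for each diffusion whose eigenvalues grow like a power. On the torus, the term $g_d(k)/T$ is necessary even when the reward is known and noiseless.
- **Control** (Theorem 3). For control-affine systems, the optimal value and advantage functions can be learned from one off-policy trajectory with the same dependence on the class. The discount rate is arbitrary, and only the optimal value function has to be approximated.

Section 2 describes the setting and Section 3 states the results. Section 4 contains the proofs, and Section 5 discusses what remains open. Two auxiliary lemmas are proved in the appendix.

**Notations.** The invariant law and its density are both written $\xi$, and $\xi(f)=\int f\,d\xi$. The inner product and norm of $\mathbb L^2(\xi)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The transition semigroup is $(P_t)$. We write $x_i=X_{i\eta}$ and $D_iu=u(x_{i+1})-u(x_i)$. Sums over $i$ run from $0$ to $n-1$. The symbol $\lesssim$ hides a universal constant unless we say otherwise.

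### 1.1 Additional related works

**Continuous-time RL.** The martingale formulation of policy evaluation is developed in [JZ22], and the role of ellipticity in projected Bellman equations in [MZ24]. For general classes, the closest work is [Mou26]. It treats convex classes, independent episodes and general controlled drifts, and its guarantees match those of regression up to logarithms. Our control model is narrower, but our dependence on the class is polynomially smaller. The paper [Mou25b] obtains fast rates for fine-tuning a given diffusion. The paper [BHX26] proves regret bounds that are uniform in the time step, and verifies their conditions for parametric drifts.

**Estimators and analytic tools.** Dirichlet norms appear in the analysis of temporal-difference (TD) learning in [Oll18, LO21]. Selection by pairwise tests goes back to Le Cam and Birgé; see [Bir06]. Min–max and tournament estimators for Bellman equations appear in [ASM08, XJ21]. We use the forward–backward martingale decomposition of Lyons and Zheng [LZ88]. Our test functions for control adapt the level-set truncations used for non-coercive elliptic equations [BM73, Dro02].

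**Occupation measures.** Diffusion paths are known to be more regular than independent samples. In dimension one, Donsker theorems hold without entropy conditions [VZ05]. For higher dimensions, see [DR07, RS10]. Smoothing an empirical measure by a heat semigroup is a standard method for Wasserstein bounds [AST19, WZ23]. Lemma 1 combines this idea with multiplicative martingale inequalities.

## 2 Preliminaries

The state space is $\mathbb R^d$ or the torus $\mathbb T^d$. Throughout, $b$ and $\Lambda$ are smooth and $\Lambda_{\min}I\preceq\Lambda\preceq\Lambda_{\max}I$ with $\Lambda_{\min}>0$. The process does not explode and has an invariant probability $\xi$, whose density is then smooth and positive. We take $X$ to be stationary, and extend it to negative times for the analysis. Smoothness serves only to justify the calculus.

### 2.1 The generator and its symmetric part

Define
$$\Gamma(f):=\tfrac12\nabla f^\top\Lambda\nabla f,\qquad \mathcal E(f):=\xi(\Gamma(f)),\qquad \|f\|_H^2:=\beta\|f\|^2+\mathcal E(f).$$
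The energy norm $\|\cdot\|_H$ is equivalent to the $\mathbb H^1(\xi)$ norm used in [Mou25a]. The generator splits as
$$\mathcal A=\mathcal S+v\cdot\nabla,\qquad \mathcal Sf:=\frac{\mathrm{div}(\xi\Lambda\nabla f)}{2\xi},\qquad v:=b-\frac{\mathrm{div}(\xi\Lambda)}{2\xi}.$$
The operator $\mathcal S$ is a weighted Laplacian for a complete metric. It is therefore essentially self-adjoint on $C_c^\infty$, with form $\mathcal E$ and form domain $\mathbb H^1(\xi)$ [BGL14, Section 3.2]. Invariance of $\xi$ gives $\mathrm{div}(\xi v)=0$, so $v\cdot\nabla$ is antisymmetric.

We will assume that $v$ is bounded. Then $v\cdot\nabla$ is $\mathcal S$-bounded with relative bound zero. Hence $\mathcal A$ generates an analytic semigroup, has the same domain as $\mathcal S$, and has $C_c^\infty$ as a core [Paz83, Section 3.2]. This semigroup is $(P_t)$. Its adjoint has generator $\mathcal S-v\cdot\nabla$, and $-\langle\mathcal Af,f\rangle=\mathcal E(f)$ on the domain.

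### 2.2 Observations and sampled norms

Let $0<\eta\le1/\beta$ and $\gamma:=e^{-\beta\eta}$. The data are the states $x_0,\dots,x_n$ and rewards $R_0,\dots,R_{n-1}$. The temporal differences of a function $f$ are
$$\delta_i(f):=\eta R_i+\gamma f(x_{i+1})-f(x_i).$$
The sampled energy norm and its empirical version are
$$\|u\|_\eta^2:=\beta\|u\|^2+\frac{\mathbb E(D_0u)^2}{2\eta},\qquad \|u\|_n^2:=\frac1n\sum_i\Big\{\beta u(x_i)^2+\frac{(D_iu)^2}{2\eta}\Big\}.$$

Oscillations on scales below $\sqrt\eta$ are poorly seen by $\|\cdot\|_\eta$. We measure them by the resolution defect
$$\iota:=\sup_{u\in\mathcal F-\mathcal F}\int\Big(\Gamma(u)(x)-\eta^{-1}\mathbb E_x(D_0u)^2\Big)_+\,d\xi(x).$$
By definition,
$$\|u\|_H^2\le2\|u\|_\eta^2+\iota\qquad\text{for }u\in\mathcal F-\mathcal F. \tag{2}$$
For a finite class of Lipschitz functions, $\iota\to0$ as $\eta\to0$. Indeed, $\eta^{-1/2}D_0u$ converges in law to $\mathcal N(0,2\Gamma(u)(x))$ for almost every starting point, so Fatou's lemma and dominated convergence apply. If $\mathcal F$ is bounded in $C^2$, $b$ is bounded and $\Lambda$ is Lipschitz, then $\iota=O(\eta)$, because $D_0u=\nabla u(x)^\top\Lambda(x)^{1/2}B_\eta+O(\eta)$ in $\mathbb L^2(\mathbb P_x)$.

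## 3 Main results

For a candidate $f$ and a test function $u$, define the empirical Bellman residual and the score of a pair by
$$\mathcal B(f;u):=\frac1T\sum_iu(x_i)\,\delta_i(f),\qquad \Pi(f,g):=\mathcal B(f;g-f)+\mathcal B(g;g-f).$$
The score is antisymmetric, and a positive value favors $g$ over $f$. Our estimator is
$$\widehat f\in\arg\min_{f\in\mathcal F}\ \sup_{g\in\mathcal F}\ \Pi(f,g). \tag{3}$$
It has no tuning parameter and uses only function values at the observed states. For infinite classes, any measurable minimizer up to an error $G^2/n$ may be used, with $G$ as below.

### 3.1 Assumptions

The first two assumptions concern the dynamics.

> **(Irr($\kappa$))** We have $2v^\top\Lambda^{-1}v\le\kappa$ everywhere, so that $|v\cdot\nabla f|^2\le\kappa\,\Gamma(f)$. We write $K:=1+\kappa/\beta$.

Every reversible diffusion has $\kappa=0$. The assumption also follows from the bounds on $b$, $\nabla\Lambda$ and $\nabla\log\xi$ imposed in [Mou25a].

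> **(Spec)** The operator $-\mathcal S$ has an orthonormal eigenbasis $(e_j)_{j\ge0}$, with $e_0=1$ and eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$. The heat trace $Z(t):=\sum_{j\ge1}e^{-t\lambda_j}$ is finite for all $t>0$.

This always holds on the torus, where the min–max principle gives $\lambda_j\asymp j^{2/d}$. It also holds for the Ornstein–Uhlenbeck process on $\mathbb R^d$, where $\lambda_j\asymp j^{1/d}$.

Next, let $\mathcal L(G)$ be the set of locally Lipschitz functions with
$$\beta f^2\le G^2,\qquad \Gamma(f)\le G^2\ \text{a.e.},\qquad \mathbb E_x\big(f(X_s)-f(x)\big)^2\le G^2s\quad\text{for all }x\text{ and }s.$$

> **(Lip($G$))** We have $\mathcal F\cup\{f^\star\}\subset\mathcal L(G)$.

When $b$ is bounded, this amounts to uniform bounds on the functions and their Lipschitz constants. For unbounded $b$, Itô's formula shows that bounds on $f$, $\Gamma(f)$ and $\mathcal Af$ suffice. Differences of elements of $\mathcal L(G)$ lie in $\mathcal L(2G)$.

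Finally, let $\mathscr F_i$ be generated by the path up to time $i\eta$ and by $R_0,\dots,R_{i-1}$.

> **(Noise($G$))** We have $\delta_i(f^\star)=\eta\,\varrho(x_i)+\zeta_i$ for some $\varrho\in\mathbb L^2(\xi)$, where
> $$\mathbb E\big[e^{\theta\zeta_i}\mid\mathscr F_i\big]\le e^{4\theta^2G^2\eta}\qquad\text{for }|\theta|\le\frac1{G\sqrt\eta}. \tag{4}$$

The function $\varrho$ is the quadrature bias of the rewards. Two observation models are standard.

- For accumulated rewards, $\eta R_i=\int_0^\eta e^{-\beta s}r(X_{i\eta+s})\,ds$, we have $\varrho=0$.
- For snapshots, $\mathbb E[R_i\mid\mathscr F_i]=r(x_i)$, we have $\varrho=r-\eta^{-1}\int_0^\eta e^{-\beta s}P_sr\,ds$. For $r$ in the domain of $\mathcal A$, this gives $\|\varrho\|\le\eta\|(\beta-\mathcal A)r\|$.

In both models, (4) holds for a suitable $G$ if the rewards and $\Gamma(f^\star)$ are bounded. The reason is that $D_if^\star$ is a martingale increment with bracket $O(\eta)$, plus a term of size $O(\eta)$. The condition also allows additional Gaussian noise in $R_i$ with variance of order $G^2/\eta$.

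### 3.2 Main statistical guarantees

For $k\ge1$, define
$$\Psi(k):=\int_0^\infty\min\{k,Z(t)\}\,dt,\qquad \epsilon_k:=\frac{\beta^{-1}+\Psi(k)}{T}+\frac kn .$$

**Theorem 1.** *Suppose that the four assumptions hold. Let $k\ge1$ be such that $\mathcal F$ is covered by at most $e^k$ sup-norm balls of radius $G\sqrt\eta/n$ with centers in $\mathcal F$. For a finite class, one may take $k=\log(e|\mathcal F|)$. There is a universal constant $c$ such that, for every $n\ge1$ and $\eta\le1/\beta$,*
$$\mathbb E\|\widehat f-f^\star\|_\eta^2\le cK\Big\{\inf_{f\in\mathcal F}\|f-f^\star\|_H^2+G^2\epsilon_k+\frac{\|\varrho\|^2}\beta\Big\}. \tag{5}$$
*The same bound holds for $\mathbb E\|\widehat f-f^\star\|_H^2$ after adding $2\iota$. Both bounds also hold for any measurable projected TD solution, that is, any $\widehat f\in\mathcal F$ with $\mathcal B(\widehat f;g-\widehat f)\le0$ for all $g\in\mathcal F$.*

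The proof is in Section 4.2. We comment on the terms in $\epsilon_k$.

- The term $k/n$ is the familiar price of the class. It is divided by the number of observations, so it vanishes as the sampling is refined with $T$ fixed.
- The term $\Psi(k)/T$ is the price in physical time. Dominated convergence gives $\Psi(k)/k\to0$ for every diffusion satisfying (Spec).

To evaluate $\Psi$, suppose that $\lambda_j\asymp j^{2/D}$ for an integer $D\ge1$. Then $Z(t)\lesssim t^{-D/2}$ for $t\le1$, and $Z$ decays exponentially afterwards. Moreover, $\sum_{1\le j\le k}e^{-t\lambda_j}\le\min\{k,Z(t)\}$. Integrating both bounds gives
$$\Psi(k)\asymp\sum_{1\le j\le k}\frac1{\lambda_j}\asymp g_D(k), \tag{6}$$
with constants depending on the diffusion. Here $D=d$ on the torus, and $D=2d$ for the Ornstein–Uhlenbeck process.

By Ky Fan's principle, the sum in (6) is, up to constants, the largest value of $\mathrm{Tr}(H_1^{-1}H_0)$ over all choices of $k$ features. So an arbitrary set of $e^k$ functions costs no more physical time than the worst linear space of dimension $k$. Unlike the bound in [Mou25a], the bound (5) involves no hyper-contractivity constant, no regularity estimate for the transition density and no threshold on $T$.

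### 3.3 Lower bounds

In the next theorem, a *family* consists of at most $2^k$ instances that satisfy the four assumptions with $\varrho=0$. The class $\mathcal F$ is the set of their value functions, and the estimator knows the family.

**Theorem 2.** *Let $k\ge1$ be an integer and let $\eta\le1/\beta$.*

*(a) Fix $G>0$ and any diffusion satisfying (Irr($\kappa$)) and (Spec). There is $T_0$, independent of $\eta$, such that for each $T\ge T_0$ some family with these dynamics satisfies*
$$\inf_{\widetilde f}\max_{f^\star\in\mathcal F}\mathbb E\|\widetilde f-f^\star\|_\eta^2\gtrsim\frac{G^2}{K^2}\Big\{\frac1T\sum_{j=0}^{k-1}\frac1{\beta+\lambda_j}+\frac kn\Big\}.$$

*In the remaining parts, the state space is $\mathbb T^d$ and $\Lambda=I$. The constants, including $\kappa$ and $G$, depend only on $(d,\beta)$.*

*(b) For $T\ge k^{1+2/d}$, there is a family with one known, noiseless reward and with drifts in the unit ball of $C^1$, for which*
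$$\inf_{\widetilde f}\max_{f^\star\in\mathcal F}\mathbb E\|\widetilde f-f^\star\|_H^2\gtrsim\frac{g_d(k)}T.$$
*This holds even if the whole path is observed.*

*(c) For Brownian motion with $d\ge3$, and for every $T\ge1$, there is a family for which the same risk is at least of order $\min\{1,k^{1-2/d}/T\}$.*

The proof is in Section 4.3. By (6), part (a) matches Theorem 1 in $k$, $T$ and $\eta$ simultaneously, for each diffusion whose eigenvalues grow like a power. Part (b) shows that the randomness of the transitions alone forces the rate. Part (c) covers short trajectories. Together with Theorem 1, it shows that for $d\ge3$ and fine sampling, the worst-case time needed to reach error $\varepsilon$ is
$$T\asymp(\log|\mathcal F|)^{1-2/d}\,\varepsilon^{-2}.$$

### 3.4 Learning the optimal value function

Consider the control-affine system
$$dX_t=(b(X_t)+A_t)\,dt+\Lambda(X_t)^{1/2}dB_t,\qquad A_t\in\mathbb A,$$
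with reward rate $r(x)-\ell(x,a)$. The compact set $\mathbb A\subset\mathbb R^d$ and the bounded continuous cost $\ell$ are known, while $b$, $\Lambda$ and $r$ are not. The data still come from the uncontrolled process (1).

In this subsection, $f^\star$ denotes the optimal value function. It solves
$$\beta f^\star=\mathcal Af^\star+r+\mathsf H(\cdot,\nabla f^\star),\qquad \mathsf H(x,q):=\max_{a\in\mathbb A}\{a\cdot q-\ell(x,a)\}.$$
Accordingly, we set $\delta_i^{\mathsf H}(f):=\delta_i(f)+\eta\,\mathsf H(x_i,\nabla f(x_i))$, and we define $\mathcal B^{\mathsf H}$ from these differences.

When $\beta$ is small, testing this equation against $g-f$ need not give a positive form. We use nonlinear functions of $g-f$ instead. Define $\Phi=\Phi_{p,\omega,\tau}$ by
$$\Phi(0)=0,\qquad \Phi'(s)=\tfrac12\Big(\omega+\min\{1,|s|/\tau\}^{p-1}\Big).$$
With $L:=\lceil\log_2(4+\beta T)\rceil$, the parameters range over the grid
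$$p\in\{2,\dots,L\},\qquad\omega\in\{2^{-l}:0\le l\le L\},\qquad\tau\in\{2^lG/\sqrt\beta:|l|\le L\},$$
which has at most $3L^3$ points. For each pair $\{f,g\}$, choose $\Phi_{fg}$ in the grid to maximize
$$Q(f,g;\Phi):=\mathcal B^{\mathsf H}(f;\Phi(g-f))-\mathcal B^{\mathsf H}(g;\Phi(g-f)).$$
This quantity is symmetric in $(f,g)$ because $\Phi$ is odd. Let $\widehat f$ be given by (3), with the antisymmetric score
$$\Pi^{\mathsf H}(f,g):=\mathcal B^{\mathsf H}(f;\Phi_{fg}(g-f))+\mathcal B^{\mathsf H}(g;\Phi_{fg}(g-f)).$$

**Theorem 3.** *Let $\mathcal F$ be finite and put $k=\log(3L^3|\mathcal F|)$. Suppose that the four assumptions hold, with $\delta_i^{\mathsf H}$ in place of $\delta_i$. Then, for every $\beta>0$,*
$$\mathbb E\|\widehat f-f^\star\|_H^2\le C\Big\{\min_{f\in\mathcal F}\|f-f^\star\|_H^2+G^2\epsilon_k+G^2\eta+\iota+\|\varrho\|^2\Big\}.$$
*The constant $C$ depends only on the uncontrolled diffusion, $\beta$ and $\mathbb A$.*

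The proof is in Section 4.4. The last three terms are discretization errors. Since $f^\star$ is the value function of (1) for the reward $r+\mathsf H(\cdot,\nabla f^\star)$, the discussion of (Noise($G$)) applies with this reward. In particular, with snapshots, all three terms vanish as $\eta\to0$.

The optimal advantage function is $a\cdot\nabla f^\star-\ell-\mathsf H(\cdot,\nabla f^\star)$. Its plug-in estimate has pointwise error at most $\mathrm{diam}(\mathbb A)\,|\nabla\widehat f-\nabla f^\star|$, uniformly in $a$. It is therefore learned at the same rate.

### 3.5 Illustrative examples

We apply Theorem 1 on $\mathbb T^d$, with $\varrho=0$ and $T\ge2$. Constants here may depend on the diffusion, $\beta$ and $G$.

**Neural networks.** Let $\mathcal F\subset\mathcal L(G)$ be parametrized by a subset of $[-1,1]^m$. Suppose that the parametrization is $M$-Lipschitz from $\ell_\infty$ to the sup norm. We may then take $k\asymp m\log\big(2+Mn/(G\sqrt\eta)\big)$. For $d\ge3$, the statistical error is, up to logarithms,
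$$\frac{m^{1-2/d}}T+\frac mn.$$
The exponent found for Fourier features thus holds for every such architecture.

**Classes with polynomial entropy.** Let $f^\star$ belong to a subset of $\mathcal L(G)$ that has $\varepsilon$-nets in $\mathbb H^1$ of log-cardinality $O(\varepsilon^{-q})$. For $d\ge3$, run (3) on a net with
$$\varepsilon^2=T^{-2/(2+q(1-2/d))}+n^{-2/(2+q)}.$$
Each term of (5) is then $O(\varepsilon^2)$. In the dependence on $T$, the entropy exponent $q$ of regression is replaced by $q(1-2/d)$.

A Hölder ball of order $s>1$ has $q=d/(s-1)$, so the first term is $T^{-2(s-1)/(2s+d-4)}$. This is the exponent in [Mou25a], whose trajectory-length condition permits the optimal number of features only when $s>3$.

### 3.6 Technical highlight: a uniform law with sublinear complexity

For a measurable function $h$ of two states, write $\widehat h:=\frac1n\sum_ih(x_i,x_{i+1})$ and $\bar h:=\mathbb Eh(x_0,x_1)$.

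**Lemma 1.** *Assume (Irr($\kappa$)) and (Spec). Let $k\ge1$, and let $\mathcal H$ be any set of at most $e^k$ such functions, with values in $[0,1]$. There is a random variable $W\ge0$ with $\mathbb EW\lesssim\epsilon_k$ such that*
$$\bar h\le4\widehat h+W\quad\text{and}\quad\widehat h\le3\bar h+W\qquad\text{for all }h\in\mathcal H.$$

A direct union bound cannot give this result. A single time average can deviate by a constant with probability $e^{-O(T)}$, so the union bound fails once $k\gg T$.

Instead, we compare each observation with its prediction from $t$ units of time earlier. The prediction errors behave like $T/t$ independent terms, so a union bound over them costs only $kt/T$. The predictions are smoothed by $P_t$. All of them are controlled by one random variable, which does not depend on $\mathcal H$ and has mean about $T^{-1}\int_t^\infty Z$. The total cost is smallest when $Z(t)=k$, where it equals $\Psi(k)/T$.

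## 4 Proofs

Let $t_k$ solve $Z(t_k)=k$, so that $\Psi(k)=kt_k+\int_{t_k}^\infty Z$. Throughout this section, $m:=\lceil t_k/\eta\rceil$ and $t:=m\eta$. Then
$$Z(t)\le k,\qquad\int_t^\infty Z\le\Psi(k),\qquad\frac{k(t+\eta)}T\le2\epsilon_k. \tag{7}$$
We will use the following consequence of Jensen's inequality:
$$\mathbb Ee^{Y_l}\le1\ \text{ for }l=1,\dots,N\quad\Longrightarrow\quad\mathbb E\max_l(Y_l)_+\le\log(1+N). \tag{8}$$

### 4.1 Proof of Lemma 1

The spectrum of $\mathcal S$ controls $P_s$ even without reversibility. The following lemma is proved in Appendix A.1.

**Lemma 2.** *For $s>0$ and $s'\ge0$,*
$$\Big|\sum_{j\ge1}\langle P_se_j,P_{s+s'}e_j\rangle\Big|\le Z(2s+s'),\qquad\sum_{j\ge0}\frac{\|P_se_j\|^2}{\beta+\lambda_j}\le\frac1\beta+\int_{2s}^\infty Z.$$

For $h\in\mathcal H$, put $g_h(x):=\mathbb E_xh(x,X_\eta)$ and
$$\widetilde h:=\frac1n\sum_iP_tg_h(x_{i-m}).$$
The $i$-th summand is the conditional mean of $h(x_i,x_{i+1})$, given the path up to time $(i-m)\eta$.

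**Comparing $\widehat h$ with $\widetilde h$.** For $Y\in[0,1]$, convexity gives $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$ and $\mathbb Ee^{Y}\le e^{2\mathbb EY}$. The same holds conditionally.

Split the indices into residue classes modulo $m+1$. Within one class, each term is measurable at the time on which the next term is conditioned. We can therefore iterate the two inequalities within each class. Hölder's inequality across the $m+1$ classes then gives
$$\mathbb E\exp\Big\{\frac{n(\widetilde h/2-\widehat h)}{m+1}\Big\}\le1,\qquad\mathbb E\exp\Big\{\frac{n(\widehat h-2\widetilde h)}{m+1}\Big\}\le1.$$
Let $W_1$ be the maximum of $(\widetilde h/2-\widehat h)_+$ and $(\widehat h-2\widetilde h)_+$ over $\mathcal H$. By (8) and (7),
$$\mathbb EW_1\le\frac{t+\eta}T\log(1+2e^k)\lesssim\epsilon_k.$$

**Comparing $\widetilde h$ with $\bar h$.** Define
$$W_2:=\sum_{j\ge1}\Big(\frac1n\sum_iP_te_j(x_{i-m})\Big)^2.$$
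Expand $g_h-\bar h$ in the eigenbasis. Since $\|g_h\|^2\le\bar h$, the Cauchy–Schwarz inequality gives
$$|\widetilde h-\bar h|\le(\bar hW_2)^{1/2}\le\tfrac12\bar h+\tfrac12W_2.$$
By stationarity, Lemma 2 and (7),
$$\mathbb EW_2\le\frac2n\sum_{l\ge0}Z(2t+l\eta)\le\frac2n\Big(k+\frac{\Psi(k)}\eta\Big)\le2\epsilon_k.$$
The lemma follows with $W=4W_1+W_2$. ∎

### 4.2 Proof of Theorem 1

We need two uniform estimates. In both, $\mathcal U\subset\mathcal L(2G)$ is a fixed set of at most $e^k$ functions.

**Lemma 3.** *We have $\mathbb E\max_{u\in\mathcal U}\big(\|u\|_\eta^2-36\|u\|_n^2\big)_+\lesssim G^2\epsilon_k$.*

**Lemma 4.** *For $\bar f\in\mathcal L(G)$ and $\alpha\in(0,1]$,*
$$\mathbb E\max_{u\in\mathcal U}\Big(|\mathcal B(\bar f;u)|-\alpha\|u\|_n^2\Big)_+\lesssim\frac K\alpha\Big\{\|\bar f-f^\star\|_H^2+G^2\epsilon_k+\frac{\|\varrho\|^2}\beta\Big\}.$$

These are proved in Sections 4.2.1 and 4.2.2. We also use the following facts, proved in Appendix A.2.

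**Lemma 5.** *(a) For $g\in\mathbb H^1(\xi)$,*
$$D_ig=\tfrac12M_i-\tfrac12\widetilde M_i+\int_{i\eta}^{(i+1)\eta}v\cdot\nabla g(X_s)\,ds.$$
*Here $M_i$ and $\widetilde M_i$ are the increments over this interval of continuous martingales in forward and reversed time. Both have bracket $2\int\Gamma(g)(X_s)\,ds$.*

*(b) For $g\in\mathbb H^1(\xi)$, we have $\|g\|_\eta^2\le3K\|g\|_H^2$.*

*(c) Put $\ell_j:=\min\{\beta+\lambda_j,1/\eta\}$. For $u\in\mathbb L^2(\xi)$ and $s\ge\eta$,*
$$\frac1\eta\int_0^\eta\|P_\sigma u\|_H^2\,d\sigma\le\|u\|_\eta^2,\qquad\|u-P_su\|^2\lesssim Ks\|u\|_\eta^2,\qquad\sum_j\ell_j\langle u,e_j\rangle^2\lesssim K\|u\|_\eta^2.$$

Let $\mathsf R$ be the expression in braces in (5). Fix $\bar f\in\mathcal F$ that attains the infimum up to $G^2/n$.

**Uniform bounds over the class.** Let $\mathcal U$ consist of the centers of the cover, minus $\bar f$. Each $u\in\mathcal F-\bar f$ can be written as $u'+z$, with $u'\in\mathcal U$ and $|z|\le G\sqrt\eta/n$. The remainder satisfies
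$$\max\{\|z\|_n^2,\|z\|_\eta^2\}\le\frac{3G^2}{n^2},\qquad|\mathcal B(\bar f;z)|\le\frac{G\sqrt\eta}{nT}\sum_i|\delta_i(\bar f)|.$$
By (Lip($G$)) and (Noise($G$)), we have $\mathbb E|\delta_i(\bar f)|\lesssim G\sqrt\eta+\eta\|\varrho\|$. So the last bound has mean $\lesssim\mathsf R$.

Now apply Lemma 3, and Lemma 4 with $\alpha=1/24$. We obtain a random variable $W$ with $\mathbb EW\lesssim K\mathsf R$ such that
$$|\mathcal B(\bar f;u)|\le\tfrac1{12}\|u\|_n^2+W,\qquad\|u\|_\eta^2\lesssim\|u\|_n^2+W\qquad\text{for all }u\in\mathcal F-\bar f. \tag{9}$$
We enlarge $W$ so that $W\ge2G^2/(\beta T)+G^2/n$.

**Coercivity along the path.** Let $u=g-\bar f$ with $g\in\mathcal F$, and write $u_i=u(x_i)$. Then
$$u_i(u_i-\gamma u_{i+1})=(1-\gamma)u_i^2+\frac\gamma2\big\{(D_iu)^2+u_i^2-u_{i+1}^2\big\}.$$
We have $1-\gamma\ge\gamma\beta\eta$, $\gamma\ge1/3$ and $u_n^2\le4G^2/\beta$. Summing over $i$ gives
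$$\mathcal B(\bar f;u)-\mathcal B(g;u)=\frac1T\sum_iu_i(u_i-\gamma u_{i+1})\ge\tfrac13\|u\|_n^2-W. \tag{10}$$
By (9) and (10), every $g\in\mathcal F$ satisfies
$$\Pi(\bar f,g)\le-\tfrac16\|g-\bar f\|_n^2+3W.$$

**Conclusion.** Antisymmetry and the definition of $\widehat f$ give
$$\tfrac16\|\widehat f-\bar f\|_n^2-3W\le\Pi(\widehat f,\bar f)\le\sup_g\Pi(\bar f,g)+\frac{G^2}n\le4W. \tag{11}$$
If $\widehat f$ is instead a projected TD solution, then $\mathcal B(\widehat f;\widehat f-\bar f)\ge0$. In that case, (9) and (10) give $\|\widehat f-\bar f\|_n^2\le8W$.

In both cases, (9) yields $\mathbb E\|\widehat f-\bar f\|_\eta^2\lesssim K\mathsf R$. The triangle inequality and Lemma 5(b) prove (5). The triangle inequality and (2) prove the bound in $\|\cdot\|_H$. ∎

#### 4.2.1 Proof of Lemma 3

Put $a:=4G\sqrt\eta$. We claim that, for every $u\in\mathcal L(2G)$ and every $x$,
$$\mathbb E_x(D_0u)^2\le9\,\mathbb E_x\big[(D_0u)^2\wedge a^2\big]. \tag{12}$$
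Let $Y_s:=u(X_s)-u(x)$, and let $\sigma$ be the first time at which $|Y|=2a$. If $\sigma>\eta$, then $Y_\eta^2\le4(Y_\eta^2\wedge a^2)$.

If $\sigma\le\eta$, condition on the path up to $\sigma$. By the strong Markov property, $Y_\eta-Y_\sigma$ has conditional second moment at most $4G^2\eta=a^2/4$. Hence $Y_\eta^2$ has conditional mean at most $(5a/2)^2$, while $|Y_\eta|\ge a$ with conditional probability at least $3/4$. Since $(5/2)^2/(3/4)<9$, the claim follows.

Now apply Lemma 1 to the functions
$$h_u(x,y):=\frac1{12G^2}\Big\{\beta u(x)^2+\frac{(u(y)-u(x))^2\wedge a^2}{2\eta}\Big\}\in[0,1].$$
We have $12G^2\widehat h_u\le\|u\|_n^2$, and (12) gives $\|u\|_\eta^2\le108G^2\bar h_u$. Therefore $\|u\|_\eta^2\le36\|u\|_n^2+108G^2W$. ∎

#### 4.2.2 Proof of Lemma 4

We call $N$ a *multiplier process* in either of two cases.

- Forward: $N(u)=T^{-1}\sum_iu(x_i)z_i$, where $z_i$ satisfies (4) for a filtration to which $x_i$ and $z_{i-1}$ are adapted.
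- Backward: $N(u)=T^{-1}\sum_iu(x_{i+1})z_i$, where $z_i$ is determined by $(X_s)_{s\ge i\eta}$ and satisfies (4) conditionally on $(X_s)_{s\ge(i+1)\eta}$.

**Lemma 6.** *For a multiplier process $N$ and $\alpha\in(0,1]$,*
$$\mathbb E\max_{u\in\mathcal U}\big(|N(u)|-\alpha\|u\|_\eta^2\big)_+\lesssim KG^2\epsilon_k/\alpha.$$

We prove this in Section 4.2.3. Put $\Delta:=\bar f-f^\star$, so that
$$\delta_i(\bar f)=\zeta_i+\eta\varrho(x_i)+\gamma D_i\Delta-(1-\gamma)\Delta(x_i).$$
Apply Lemma 5(a) to $\Delta$. In the backward term, write $u(x_i)=u(x_{i+1})-D_iu$. This gives
$$\begin{aligned}\mathcal B(\bar f;u)={}&\frac1T\sum_iu(x_i)\zeta_i+\frac\gamma{2T}\sum_iu(x_i)M_i-\frac\gamma{2T}\sum_iu(x_{i+1})\widetilde M_i\\&+\frac\gamma{2T}\sum_i(D_iu)\widetilde M_i+\frac1T\sum_iu(x_i)\Big\{\eta\varrho(x_i)-(1-\gamma)\Delta(x_i)+\gamma\int_{i\eta}^{(i+1)\eta}v\cdot\nabla\Delta(X_s)\,ds\Big\}.\end{aligned}$$

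Since $\Gamma(\Delta)\le4G^2$, the brackets of $M_i$ and $\widetilde M_i$ are at most $8G^2\eta$. Both therefore satisfy (4), and the first line is a combination of three multiplier processes. Apply Lemma 6 with a small multiple of $\alpha$, and then Lemma 3. The first line is then bounded in absolute value by $\frac\alpha2\|u\|_n^2$ plus a random variable that does not depend on $u$ and has mean $\lesssim KG^2\epsilon_k/\alpha$.

By the Cauchy–Schwarz inequality, the second line is at most a universal constant times $\|u\|_nJ^{1/2}$, where
$$J:=\frac1T\sum_i\widetilde M_i^2+\frac1n\sum_i\Big\{\frac{\varrho(x_i)^2}\beta+\beta\Delta(x_i)^2\Big\}+\frac1{\beta T}\int_0^T(v\cdot\nabla\Delta)^2(X_s)\,ds.$$
This variable does not depend on $u$. By stationarity and (Irr($\kappa$)), we have $\mathbb EJ\le2K\|\Delta\|_H^2+\|\varrho\|^2/\beta$. Young's inequality completes the proof. ∎

#### 4.2.3 Proof of Lemma 6

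Put $t':=t+\eta$, and split $u=P_{t'}u+w_u$.

**The smooth part.** By (4), each $z_i$ has conditional mean zero and conditional variance at most $8G^2\eta$. Hence $\mathbb EN(g)^2\le8G^2\|g\|^2/T$ for $g\in\mathbb L^2(\xi)$. For $s\in[0,\eta]$, set
$$V_s:=\sum_{j\ge0}\frac{N(P_{t'-s}e_j)^2}{\beta+\lambda_j}.$$
Lemma 2 and (7) give $\mathbb EV_s\le8G^2\epsilon_k$.

Write $P_{t'}u=P_{t'-s}P_su$ and expand $P_su$ in the eigenbasis. This shows that $|N(P_{t'}u)|\le V_s^{1/2}\|P_su\|_H$. We average over $s$ and use the first bound of Lemma 5(c), obtaining
$$|N(P_{t'}u)|\le\frac\alpha2\|u\|_\eta^2+\frac1{2\alpha\eta}\int_0^\eta V_s\,ds. \tag{13}$$

**The rough part.** Since $u\in\mathcal L(2G)$, we have $w_u^2\le4G^2t'$ pointwise. Lemma 5(c) gives $\|w_u\|^2\lesssim Kt'\|u\|_\eta^2$.

Take $\theta:=c_0\alpha/(KG^2t')$, where $c_0\le1/2$ is a universal constant chosen below. Then $|\theta w_u|\le1/(G\sqrt\eta)$. Let $\widehat w_u^{\,2}$ be the average of $w_u^2$ over the $n$ states appearing in $N$. Iterating (4) in the appropriate direction of time gives
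$$\mathbb E\exp\big\{\pm\theta TN(w_u)-4\theta^2G^2T\,\widehat w_u^{\,2}\big\}\le1.$$
By (8), there is $W_1\ge0$ with $\mathbb EW_1\lesssim k$ such that
$$|N(w_u)|\le4\theta G^2\,\widehat w_u^{\,2}+\frac{W_1}{\theta T}\qquad\text{for all }u\in\mathcal U.$$
Lemma 1, applied to the functions $w_u^2/(4G^2t')$, gives $\widehat w_u^{\,2}\le3\|w_u\|^2+4G^2t'W$. For $c_0$ small enough, we conclude that
$$|N(w_u)|\le\frac\alpha2\|u\|_\eta^2+8G^2W+\frac{KG^2t'}{c_0\alpha T}W_1. \tag{14}$$
Add (13) and (14), take expectations, and use (7). ∎

### 4.3 Proof of Theorem 2

We use Assouad's lemma in the following form [Tsy09, Section 2.7]. Consider laws indexed by $\theta\in\{\pm1\}^I$, and suppose that laws differing in one coordinate have Kullback–Leibler divergence at most $C_0$. Then, for uniformly distributed $\theta$, every estimator gets each coordinate wrong with probability at least $e^{-C_0}/4$.

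**Part (a).** Since $C_c^\infty$ is a core for $\mathcal S$, we can choose $\tilde e_0,\dots,\tilde e_{k-1}\in C_c^\infty$ arbitrarily close to $e_0,\dots,e_{k-1}$ in graph norm. After multiplying by a matrix close to the identity, we have $\langle\tilde e_j,e_l\rangle=\mathbf 1_{j=l}$ for $j,l<k$. Since $\|v\cdot\nabla e_j\|^2\le\kappa\lambda_j$, we can also arrange that
$$\|\tilde e_j\|\le2,\qquad\|(\beta-\mathcal A)\tilde e_j\|\le3\sqrt K(\beta+\lambda_j).$$
The identity $I-\gamma P_\eta=\int_0^\eta e^{-\beta s}P_s(\beta-\mathcal A)\,ds$ and the bound $\|I-\gamma P_\eta\|\le2$ now give
$$\|(I-\gamma P_\eta)\tilde e_j\|\le4\sqrt K\,\eta\,\ell_j.$$

Define
$$f_\theta:=\sum_{j<k}\theta_ja_j\tilde e_j,\qquad a_j:=\frac G{8\ell_j\sqrt{KT}}.$$
This is the value function for the reward $(\beta-\mathcal A)f_\theta$. The observed rewards are
$$\eta R_i=(I-\gamma P_\eta)f_\theta(x_i)+G\sqrt\eta\,\mathsf g_i, \tag{15}$$
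where the $\mathsf g_i$ are independent standard Gaussians, independent of the path. Then $\varrho=0$ and
$$\zeta_i=G\sqrt\eta\,\mathsf g_i+\gamma\big\{f_\theta(x_{i+1})-P_\eta f_\theta(x_i)\big\}.$$
Because $\ell_j\ge\beta$, the sup norms of $f_\theta$, $\Gamma(f_\theta)$ and $\mathcal Af_\theta$ tend to zero as $T\to\infty$, uniformly in $\theta$ and $\eta$. By Itô's formula, (Lip($G$)) and (Noise($G$)) hold for $T\ge T_0$.

The law of the path does not depend on $\theta$. Flipping coordinate $j$ therefore gives divergence
$$\frac{2na_j^2\,\|(I-\gamma P_\eta)\tilde e_j\|^2}{G^2\eta}\le\frac12.$$
Estimate $\theta_j$ by the sign of $\langle\widetilde f,e_j\rangle$. A wrong sign forces $|\langle\widetilde f-f_\theta,e_j\rangle|\ge a_j$. By Assouad's lemma and the last bound of Lemma 5(c), the risk is at least of order
$$\frac1K\sum_{j<k}\ell_ja_j^2\asymp\frac{G^2}{K^2T}\sum_{j<k}\frac1{\ell_j}.$$
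The claim follows from $2/\ell_j\ge(\beta+\lambda_j)^{-1}+\eta$.

**Part (b).** Constants now depend on $(d,\beta)$. Write $\mathcal A_0=\frac12\sum_l\partial_l^2$, and let $\|\cdot\|_2$ be the Lebesgue $\mathbb L^2$ norm. Put $f_0(x)=\sin(2\pi x^{(1)})$ and $r=(\beta-\mathcal A_0)f_0$. On the cube $O=[-1/8,1/8]^d$, we have $\partial_1f_0\ge4$.

Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ and a large integer $M$. At level $j\ge0$, split $O$ into $M^{jd}$ cubes of side $h_j=M^{-j}/4$. For each such cube $S$, let $\psi_S$ be the copy of $\psi$ rescaled to $S$, with unchanged sup norm. Use the levels $0,\dots,J$, where $J$ is the largest integer for which there are at most $k$ cubes in total. With $c_1$ small, define
$$f_\theta:=f_0+w_\theta,\qquad w_\theta:=\sum_S\theta_Sa_S\psi_S,\qquad a_S:=\frac{c_1h_j^{2-d/2}}{\sqrt T}\ \text{ at level }j.$$

The levels are nearly orthogonal. If $w_j$ and $w_{j'}$ are combinations of bumps at levels $j<j'$, integration by parts gives
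$$\Big|\int\nabla w_j\cdot\nabla w_{j'}\Big|\le2\|\mathcal A_0w_j\|_2\|w_{j'}\|_2\lesssim M^{j-j'}\|\nabla w_j\|_2\|\nabla w_{j'}\|_2,$$
with a constant independent of $M$. For $M$ large, it follows that
$$\|\nabla(f_\theta-f_{\theta'})\|_2^2\gtrsim\frac1T\sum_{S:\,\theta_S\ne\theta'_S}\mathrm{side}(S)^2. \tag{16}$$
The sum of $\mathrm{side}(S)^2$ over all cubes is of order $\sum_{j\le J}h_j^{2-d}\asymp g_d(k)$.

Since $T\ge k^{1+2/d}$, we have $\|w_\theta\|_{C^3}\lesssim c_1T^{-1/2}h_J^{-1-d/2}\lesssim c_1$. Let $b_\theta$ point in the first coordinate direction. Set its first component equal to $(\beta-\mathcal A_0)w_\theta/\partial_1f_\theta$ on $O$, and to zero elsewhere. For small $c_1$, this drift is smooth and $\|b_\theta\|_{C^1}\le1$. Moreover,
$$(\beta-\mathcal A_0-b_\theta\cdot\nabla)f_\theta=r,$$
so $f_\theta$ is its value function.

By Harnack's inequality and elliptic regularity, the invariant densities are uniformly bounded above and below, and have uniformly bounded gradients. The four assumptions therefore hold uniformly, with accumulated rewards.

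Flipping a coordinate $S$ at level $j$ changes the drift by $O(a_Sh_j^{-2})\mathbf 1_S$. By Girsanov's theorem, the divergence between the two stationary path laws is
$$O(1)+O\big(Ta_S^2h_j^{d-4}\big)=O(1).$$
Estimate $\theta$ by the $f_\theta$ closest to $\widetilde f$ in the seminorm $\|\nabla\cdot\|_2$. Assouad's lemma and (16) prove the claim.

**Part (c).** Take $b=0$ and $f_\theta=w_\theta$, using only the largest level $j$ with $M^{jd}\le k$ and $M^{j(d-2)}\le T$. Then $\|w_\theta\|_{C^1}\lesssim c_1$. Use the rewards (15) with $G=1$. For small $c_1$, (Lip(1)) holds, and (Noise(1)) follows from Gaussian concentration for Lipschitz functions.

Neighboring laws have divergence $\lesssim Ta_S^2\|(\beta-\mathcal A_0)\psi_S\|_2^2\lesssim1$. As in part (b), the risk is at least of order $h_j^{2-d}/T\asymp\min\{1,k^{1-2/d}/T\}$. ∎

### 4.4 Proof of Theorem 3

In this section, constants may depend on the diffusion, $\beta$ and $\mathbb A$. For $A>0$, a function $u\in\mathcal L(2G)$ and an odd nondecreasing $C^1$ function $\Phi$, put
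$$\mathcal Q_u(\Phi):=\xi\big(\Phi'(u)\Gamma(u)+\beta u\Phi(u)\big)-A\,\xi\big(|\Phi(u)|\,\Gamma(u)^{1/2}\big).$$
This expression is additive and positively homogeneous in $\Phi$. The next lemma shows that a suitable $\Phi$ absorbs a first-order term of any size.

**Lemma 7.** *For every $A>0$, there are an integer $p\ge2$, a dyadic number $\omega=2^{-l}\le1$ and a constant $L_0\ge1$ with the following property. If $\tau>0$ and $\tau\ge L_0\|u\|$, then $\mathcal Q_u(\Phi_{p,\omega,\tau})\ge-A^2\|u\|^2$. If also $\tau\le2L_0\|u\|$, then $\mathcal Q_u(\Phi_{p,\omega,\tau})\ge0$.*

We prove this in Section 4.4.1. Choose $A_0>0$ with $A_0^2\ge2\max_{a\in\mathbb A}|a|^2/\Lambda_{\min}$, so that
$$|\mathsf H(\cdot,\nabla g)-\mathsf H(\cdot,\nabla f)|\le A_0\,\Gamma(g-f)^{1/2}. \tag{17}$$
Take $(p,\omega,L_0)$ from Lemma 7 with $A=2592A_0$.

If $\beta T$ is bounded by a constant, the theorem is trivial, because the loss is at most $8G^2$ and $\epsilon_k\ge1/(\beta T)$. We may therefore assume that $\beta T$ is large enough for the grid to contain $p$ and $\omega$, and to cover the values of $\tau$ used below. Let $\bar f$ minimize $\|f-f^\star\|_H$ over $\mathcal F$, and let $\mathsf R$ be the expression in braces in the theorem.

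**A good test function for each difference.** Let $u=g-\bar f$ with $g\in\mathcal F$, and put
$$\tau_0:=\max\Big\{\frac{8pG\sqrt\eta}\omega,\ \frac G{\beta\sqrt T}\Big\}.$$
Let $\tau$ be the smallest grid value that is at least $\max\{\tau_0,L_0\|u\|\}$, and let $\Phi=\Phi_{p,\omega,\tau}$. This choice is deterministic. Either $\tau\le2L_0\|u\|$ or $\|u\|\le\tau_0$, so Lemma 7 gives
$$\mathcal Q_u(\Phi)\ge-A^2\tau_0^2. \tag{18}$$

**Coercivity along the path.** Let $\Xi(s):=\int_0^s\Phi$, which lies in $[0,s^2/2]$. Define
$$\mathsf d(s',s):=\Xi(s')-\Xi(s)-\Phi(s)(s'-s),\qquad\Sigma:=\frac1T\sum_i\big\{\beta\eta\,u_i\Phi(u_i)+\mathsf d(u_{i+1},u_i)\big\}.$$
We have
$$\Phi(u_i)(u_i-\gamma u_{i+1})=(1-\gamma)u_i\Phi(u_i)+\gamma\big\{\mathsf d(u_{i+1},u_i)+\Xi(u_i)-\Xi(u_{i+1})\big\}.$$
Summing over $i$ and using (17), we obtain
$$Q(\bar f,g;\Phi)\ge\frac\Sigma3-A_0\,\widehat h^--\frac{2G^2}{\beta T},\qquad h^-(x,y):=|\Phi(u(x))|\,\Gamma(u)(x)^{1/2}. \tag{19}$$

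We bound $\Sigma$ from below in two ways. First, $\Phi'\ge\omega/2$ gives $\Sigma\ge\frac\omega2\|u\|_n^2$.

Second, recall that $a=4G\sqrt\eta$. The function $\Phi'$ is $p/(2\tau)$-Lipschitz and $\tau\ge\tau_0$. So $\Phi'$ changes by at most $\omega/4$ over a distance $a$, and it stays above $\Phi'(s)/2$ on $[s-a,s+a]$. It follows that
$$\mathsf d(s',s)\ge\tfrac14\Phi'(s)\big\{(s'-s)^2\wedge a^2\big\}.$$
Hence $\Sigma\ge\widehat h^+$, where
$$h^+(x,y):=\beta u(x)\Phi(u(x))+\Phi'(u(x))\,\frac{(u(y)-u(x))^2\wedge a^2}{4\eta}.$$
By (12), the definition of $\iota$ and $\Phi'\le1$,
$$36\,\bar h^+\ge\xi\big(\Phi'(u)\Gamma(u)+\beta u\Phi(u)\big)-\iota.$$

The functions $h^\pm$ are nonnegative and $O(G^2)$. Apply Lemma 1 to each of the two families, indexed by $g$. Since $6\cdot4\cdot36=864$ and $A=3\cdot864A_0$, we get
$$\tfrac16\widehat h^+-A_0\widehat h^-\ge\frac{\mathcal Q_u(\Phi)-\iota}{864}-G^2W_1,\qquad\mathbb EW_1\lesssim\epsilon_k.$$
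In (19), split $\Sigma/3$ into two halves and use one lower bound on each. Then apply (18) and the maximality of $\Phi_{\bar fg}$. For all $g\in\mathcal F$, this gives
$$Q(\bar f,g;\Phi_{\bar fg})\ge\frac\omega{12}\|g-\bar f\|_n^2-W_2,\qquad\mathbb EW_2\lesssim\mathsf R. \tag{20}$$

**The residual of $\bar f$.** The quantity $\delta_i^{\mathsf H}(\bar f)$ is the ordinary temporal difference of $\bar f$ for the rewards $R_i+\mathsf H(x_i,\nabla\bar f(x_i))$. With these rewards, $f^\star$ satisfies (Noise($G$)) with bias
$$\varrho+\mathsf H(\cdot,\nabla\bar f)-\mathsf H(\cdot,\nabla f^\star).$$
By (17), this bias has norm at most $\|\varrho\|+A_0\|\bar f-f^\star\|_H$.

Every $\Phi$ in the grid is $1$-Lipschitz and vanishes at zero. So the functions $\Phi(g-\bar f)$ lie in $\mathcal L(2G)$, satisfy $\|\Phi(g-\bar f)\|_n\le\|g-\bar f\|_n$, and number at most $e^k$. Apply Lemma 4 to them with $\alpha=\omega/48$. Together with (20), this yields
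$$\Pi^{\mathsf H}(\bar f,g)=2\mathcal B^{\mathsf H}\big(\bar f;\Phi_{\bar fg}(g-\bar f)\big)-Q(\bar f,g;\Phi_{\bar fg})\le-\frac\omega{24}\|g-\bar f\|_n^2+W_3$$
for all $g$, where $\mathbb EW_3\lesssim\mathsf R$. The argument in (11) gives $\mathbb E\|\widehat f-\bar f\|_n^2\lesssim\mathsf R$. Lemma 3, (2) and the triangle inequality complete the proof. ∎

#### 4.4.1 Proof of Lemma 7

Let $\chi(s):=\min\{1,|s|/\tau\}^{p-1}$ and $\Theta(s):=\int_0^s\chi$, so that $\Phi=\frac12(\omega\,\mathrm{id}+\Theta)$. For $|s|\le\tau$, we have $\Theta=s\chi/p$. For $|s|>\tau$, we have $|\Theta|=\tau/p+|s|-\tau$. In both cases,
$$\frac{\Theta(s)^2}{\chi(s)}\le\frac{2s\Theta(s)}p+2(|s|-\tau)_+^2,$$
where the left side is read as zero at $s=0$.

Choose $p\ge\max\{2,2A^2/\beta\}$ and put $y:=(|u|-\tau)_+$. Young's inequality gives $A|\Theta|\Gamma^{1/2}\le\frac12\chi\Gamma+A^2\Theta^2/(2\chi)$. Also, $\xi(\chi(u)\Gamma(u))\ge\mathcal E(y)$. Therefore
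$$\mathcal Q_u(\Theta)\ge\frac\beta2\,\xi\big(u\Theta(u)\big)+\tfrac12\mathcal E(y)-A^2\|y\|^2. \tag{21}$$

Choose $J$ with $\lambda_J\ge4A^2$. Then choose $L_0\ge1$ such that $\xi\big(\mathbf 1_E\sum_{j<J}e_j^2\big)\le\frac12$ whenever $\xi(E)\le L_0^{-2}$. By Chebyshev's inequality, $y$ vanishes outside such a set $E$. Hence
$$\|y\|^2\le\sum_{j<J}\langle y,e_j\rangle^2+\frac{\mathcal E(y)}{\lambda_J}\le\frac{\|y\|^2}2+\frac{\mathcal E(y)}{4A^2}.$$
So the last two terms of (21) have a nonnegative sum, and $\mathcal Q_u(\Theta)\ge\frac\beta2\xi(u\Theta(u))\ge0$. Young's inequality also gives $\mathcal Q_u(\mathrm{id})\ge-A^2\|u\|^2/4$. This proves the first claim.

Now suppose that $\tau\le2L_0\|u\|$. The set $\{|u|\ge\|u\|/2\}$ carries at least three quarters of $\|u\|^2$. On this set, $u\Theta(u)\ge u^2(4L_0)^{1-p}/p$, because $\Theta(s)/s$ is nondecreasing in $|s|$. Hence
$$\mathcal Q_u(\Theta)\ge c_2\|u\|^2,\qquad c_2:=\frac{3\beta(4L_0)^{1-p}}{8p}.$$
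Any dyadic $\omega\le\min\{1,4c_2/A^2\}$ gives the second claim. ∎

## 5 Discussion

The sublinear statistical error found in [Mou25a] for linear features is a property of the diffusion. It holds for every class of bounded Lipschitz functions, its size is governed by the spectrum of the symmetrized generator, and it persists in control-affine optimal control. The gain is largest in low dimension. Several questions remain.

- **Computation.** The estimator (3) solves a min–max problem over the class. We make no claim about its computational cost for non-convex classes.
- **Spectral conditions.** The upper and lower bounds match under power-law growth of the eigenvalues, but need not match for general spectra. Also, (Spec) fails on $\mathbb R^d$ when $\nabla\log\xi$ is bounded, so Theorem 1 does not replace the result of [Mou25a] in that setting. For particular features, $\mathrm{Tr}(H_1^{-1}H_0)$ can be smaller than $\Psi$. A class-dependent refinement could contain both bounds.
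- **Control.** The constant in Theorem 3 grows at least exponentially in $A_0^2/\beta$, and we do not know whether this is necessary. We also assumed that the effect of an action on the drift is known. Without that assumption, it remains to determine which parts of the problem have sublinear complexity.

## References

[ASM08] A. Antos, Cs. Szepesvári and R. Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*, 71, 2008.

[AST19] L. Ambrosio, F. Stra and D. Trevisan. A PDE approach to a 2-dimensional matching problem. *Probability Theory and Related Fields*, 173, 2019.

[BGL14] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[BHX26] J. Blanchet, L. Hao and R. Xu. Frequency-uniform log-regret reinforcement learning for diffusions. arXiv:2610.36758, 2026.

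[Bir06] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'IHP, Probabilités et Statistiques*, 42, 2006.

[BM73] G. Bottaro and M. E. Marina. Problema di Dirichlet per equazioni ellittiche di tipo variazionale su insiemi non limitati. *Bollettino dell'Unione Matematica Italiana*, 8, 1973.

[DR07] A. Dalalyan and M. Reiß. Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. *Probability Theory and Related Fields*, 137, 2007.

[Dro02] J. Droniou. Non-coercive linear elliptic problems. *Potential Analysis*, 17, 2002.

[JZ22] Y. Jia and X. Y. Zhou. Policy evaluation and temporal-difference learning in continuous time and space: a martingale approach. *Journal of Machine Learning Research*, 23, 2022.

[LO21] R. Liu and A. Olshevsky. Temporal difference learning as gradient splitting. *ICML*, 2021.

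[LZ88] T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158, 1988.

[Mou25a] W. Mou. Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. arXiv preprint, February 2025.

[Mou25b] W. Mou. Is RL fine-tuning harder than regression? A PDE learning approach for diffusion models. arXiv preprint, 2025.

[Mou26] W. Mou. Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930, 2026.

[MZ24] W. Mou and Y. Zhu. On Bellman equations for continuous-time policy evaluation I: discretization and approximation. arXiv:2407.05966, 2024.

[Oll18] Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv preprint, 2018.

[Paz83] A. Pazy. *Semigroups of Linear Operators and Applications to Partial Differential Equations*. Springer, 1983.

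[RS10] A. Rohde and C. Strauch. Uniform central limit theorems for multidimensional diffusions. arXiv preprint, 2010.

[Sim05] B. Simon. *Trace Ideals and Their Applications*, 2nd edition. American Mathematical Society, 2005.

[Tem97] R. Temam. *Infinite-Dimensional Dynamical Systems in Mechanics and Physics*, 2nd edition. Springer, 1997.

[Tsy09] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[VZ05] A. van der Vaart and H. van Zanten. Donsker theorems for diffusions: necessary and sufficient conditions. *Annals of Probability*, 33, 2005.

[WZ23] F.-Y. Wang and J.-X. Zhu. Limit theorems in Wasserstein distance for empirical measures of diffusion processes on Riemannian manifolds. *Annales de l'IHP, Probabilités et Statistiques*, 59, 2023.

[XJ21] T. Xie and N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.

## Appendix A. Proofs of auxiliary results

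### A.1 Proof of Lemma 2

We work on the mean-zero subspace of $\mathbb L^2(\xi)$, which $P_s$ preserves. For $s>0$, the operator $P_s$ maps boundedly into the domain of $\mathcal S$, so it is compact. Write $\sigma_j(\cdot)$ for singular values.

We use the volume-contraction argument of [Tem97, Chapter V]. Take mean-zero functions $g_1,\dots,g_l$ in the domain of $\mathcal S$, and let $V(s)$ be the Gram determinant of $P_sg_1,\dots,P_sg_l$. While $V>0$, differentiation gives
$$\frac{V'(s)}{V(s)}=2\sum_{j\le l}\langle\mathcal Ao_j,o_j\rangle=-2\sum_{j\le l}\mathcal E(o_j)\le-2\sum_{j=1}^l\lambda_j.$$
Here $(o_j)$ is an orthonormal basis of their span, and the last step is Ky Fan's minimum principle. Once $V$ vanishes, it remains zero. Approximating the first $l$ singular vectors by such functions, we obtain
$$\prod_{j=1}^l\sigma_j(P_s)\le\prod_{j=1}^le^{-s\lambda_j}\qquad\text{for all }l.$$

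Two standard facts complete the proof [Sim05, Chapter 1]. The first is Horn's inequality,
$$\prod_{j\le l}\sigma_j(UU')\le\prod_{j\le l}\sigma_j(U)\sigma_j(U').$$
The second concerns two nonincreasing nonnegative sequences. If every partial product of one is at most the corresponding partial product of the other, then their sums are ordered in the same way.

Applying these facts to $P_s^*P_{s+s'}$ bounds its trace norm by $Z(2s+s')$. This is the first claim. Applying them to the squared singular values of $P_s(\beta-\mathcal S)^{-1/2}$ gives
$$\sum_{j\ge1}\frac{\|P_se_j\|^2}{\beta+\lambda_j}\le\sum_{j\ge1}\frac{e^{-2s\lambda_j}}{\beta+\lambda_j}\le\int_{2s}^\infty Z.$$
The term $j=0$ contributes $1/\beta$. ∎

### A.2 Proof of Lemma 5

**(a)** The reversed stationary process is Markov, with generator $\mathcal A^*=\mathcal S-v\cdot\nabla$. For $g\in C_c^\infty$ and $s<s'$, the quantities
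$$g(X_{s'})-g(X_s)-\int_s^{s'}\mathcal Ag(X_\sigma)\,d\sigma\qquad\text{and}\qquad g(X_s)-g(X_{s'})-\int_s^{s'}\mathcal A^*g(X_\sigma)\,d\sigma$$
are increments of continuous martingales in forward and reversed time, respectively. Applying this to $g^2$ identifies both brackets as $2\int\Gamma(g)$. Subtracting the two quantities gives the decomposition, on any interval.

By stationarity and (Irr($\kappa$)), each term is continuous as a map from $\mathbb H^1(\xi)$ to $\mathbb L^2(\mathbb P)$, and the brackets converge in $\mathbb L^1(\mathbb P)$. The general case follows by density.

**(b)** The decomposition on $[0,s]$ gives
$$\big\{\mathbb E(g(X_s)-g(X_0))^2\big\}^{1/2}\le\sqrt{2s\,\mathcal E(g)}+s\sqrt{\kappa\,\mathcal E(g)}.$$
We use this bound for $s\le1/\beta$, and the trivial bound $2\|g\|$ for $s>1/\beta$. For all $s$, it follows that
$$\|g-P_sg\|^2\le\mathbb E\big(g(X_s)-g(X_0)\big)^2\le4Ks\|g\|_H^2. \tag{22}$$
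Taking $s=\eta$ proves (b).

**(c)** The energy identity gives
$$2\int_0^\eta\mathcal E(P_\sigma u)\,d\sigma=\|u\|^2-\|P_\eta u\|^2\le2\langle u,u-P_\eta u\rangle=\mathbb E(D_0u)^2.$$
Together with $\|P_\sigma u\|\le\|u\|$, this proves the first bound.

In particular, there is $\sigma\in(0,\eta]$ for which $u^\circ:=P_\sigma u$ satisfies $\|u^\circ\|_H\le\|u\|_\eta$. By Jensen's inequality and (22),
$$\|u-u^\circ\|\le\|u-P_\eta u\|+\|P_{\eta-\sigma}u^\circ-u^\circ\|\lesssim\sqrt{K\eta}\,\|u\|_\eta.$$
The second bound now follows from (22) and
$$\|u-P_su\|\le2\|u-u^\circ\|+\|u^\circ-P_su^\circ\|.$$
The third follows from
$$\sum_j\ell_j\langle u,e_j\rangle^2\le2\|u^\circ\|_H^2+\frac2\eta\|u-u^\circ\|^2.\qquad∎$$
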